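# Tight Generalization Bounds for Semisupervised Learning With the Deformed Graph Laplacian

Claude

*Autonomous unpublished manuscript*

***Abstract*— Label prediction via the deformed graph Laplacian (LPDGL) learns a kernel classifier from $n$ examples, of which $l$ are labeled. Its published generalization bound rests on a cover of the input space and has order $l\,n^{-1/(d+2)}$ in dimension $d$. This paper determines the exact worst-case order of the expected generalization gap. For fixed regularization parameters and distributions of effective dimension at most $M$, where $3\le M\le n$, that order is**

$$\frac ln\sqrt{\frac Mn}+\frac{l^2}{n^2}\ln M .$$

**The upper bound holds for every bounded kernel and every graph built from the inputs. The lower bound, including its logarithm, holds for the Gaussian kernel and the $k$-NN graph. In particular, the distribution-free rate is $l/n+(l/n)^2\ln n$, whereas localized uniform convergence gives $\sqrt{l/n}$. For the Gaussian kernel on a bounded subset of $\mathbb R^d$, the rate is $l/n^{3/2}+(l/n)^2$ up to logarithms. A high-probability bound is also proved.**

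***Index Terms*— Deformed graph Laplacian, effective dimension, generalization bound, lower bound, semisupervised learning (SSL).**

## I. Introduction

Labels are often the expensive part of a data set: medical images and speech recordings accumulate far faster than experts can annotate them. Graph-based semisupervised learning (SSL) spreads a few labels over a large unlabeled sample. When the resulting classifier is applied to new examples, one needs to know whether it behaves as it did on that sample. We study this question for the LPDGL algorithm of Gong *et al.* [1].

### A. Semisupervised Learning With LPDGL

Let $(x_i,y_i)$, $1\le i\le n$, be drawn independently from a distribution $P$ on $\mathcal X\times\{-1,1\}$, and let $P_n$ be their empirical distribution. A graph is built from the inputs by an arbitrary, possibly randomized, rule. Its weight matrix $\mathbf W=(\omega_{ij})\neq0$ is symmetric and nonnegative with zero diagonal. We write $d_{ii}=\sum_j\omega_{ij}$, $\mathbf D=\mathrm{diag}(d_{ii})$, $\upsilon=\sum_id_{ii}$, and $\mathbf L=\mathbf D-\mathbf W$.

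Labels are revealed on a uniformly random set $S$ of $l$ indices, $1\le l\le n/2$, independent of the sample and the graph. This is equivalent to labeling the first $l$ examples whenever the graph rule treats the examples symmetrically, as the $k$-NN rule with random tie-breaking does.

Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. Given $\alpha,\gamma>0$ and $\beta\ge0$, LPDGL returns the minimizer $\hat f\in\mathcal H$ of

$$\alpha\|f\|^2+\beta\,\mathbf f^T\mathbf L\mathbf f+\gamma\,\mathbf f^T(\mathbf I-\mathbf D/\upsilon)\mathbf f+\sum_{i\in S}(f(x_i)-y_i)^2,\tag{1}$$

where $\mathbf f=(f(x_1),\dots,f(x_n))^T$. The third term is called the local smoothness term. As in [1], the generalization gap compares the risk with the average loss over all $n$ examples:

$$\Delta=(P-P_n)(\hat f(x)-y)^2=\Delta_2-2\Delta_1,$$

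where $\Delta_1=(P-P_n)(y\hat f)$ and $\Delta_2=(P-P_n)\hat f^2$.

### B. Motivation and Contribution

For the Gaussian kernel of width $\sigma$, Theorem 5 of [1] uses algorithmic robustness [2] to show that, with probability at least $1-\delta$,

$$|\Delta|\le\sqrt{\frac{8l}\alpha}\Big(1+\sqrt{\frac l\alpha}\Big)\sqrt{1-e^{-\varepsilon^2/(2\sigma^2)}}+2\Big(1+\frac l\alpha\Big)\sqrt{\frac{2\theta\ln2+2\ln(1/\delta)}n}.$$

Here $\theta$ is twice the $\varepsilon/2$-covering number of $\mathcal X$. On a ball in $\mathbb R^d$, the best choice of $\varepsilon$ gives the order $l\,n^{-1/(d+2)}$.

Standard tools already do better. Rademacher complexity [3] applies to the ball $\|f\|^2\le l/\alpha$, and localization [4], [5] also exploits the bound $\sum_i\hat f(x_i)^2\le2l/\gamma$. Both arguments allow the labeled set to be the worst possible one. We use its randomness and gain a further polynomial factor in $l/n$, as shown in Table I.

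**TABLE I.** Order of $\mathbb E|\Delta|$ for fixed $\alpha,\beta,\gamma$, with logarithms omitted. The two middle rows are what the cited general methods yield for (1).

| Analysis | Any distribution | Gaussian kernel, bounded $\mathcal X\subset\mathbb R^d$ |
|---|---|---|
| Robustness [1] | no bound | $l\,n^{-1/(d+2)}$ |
| Rademacher complexity [3] | $l/\sqrt n$ | $l/\sqrt n$ |
| Localization [4], [5] | $\sqrt{l/n}$ | $l/n$ |
| This paper, upper and lower bounds | $l/n$ | $l/n^{3/2}+l^2/n^2$ |

The contributions are as follows.

1) We bound the gap in expectation and with high probability (Theorem 6). The bounds are explicit in $\alpha$ and $\gamma$ and do not depend on $\beta$ or on the graph.
2) We prove a matching lower bound on the expected gap for the algorithm of [1] itself (Theorem 8).
3) We show that the local smoothness term is necessary for these rates (Remark 3).

Throughout, $K_x=K(x,\cdot)$, $K_i=K_{x_i}$, and $u^{\otimes2}$ is the operator $f\mapsto\langle u,f\rangle u$. We set

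$$p=\frac ln,\qquad\kappa=\frac1\alpha+\frac2\gamma,\qquad\lambda=\alpha\kappa\ge1,\qquad\rho=\kappa p .$$

With $C=\sum_iK_i^{\otimes2}$ and $\bar C=\mathbb EC$, the effective dimension [6] and its empirical version are

$$N=\operatorname{tr}\bar C(\bar C+\lambda I)^{-1},\qquad\hat N=\operatorname{tr}C(C+\lambda I)^{-1}.$$

We always have $N\le n/\lambda$, and $N\le M$ if the input takes at most $M$ values. In Sections II and III, $\lesssim$ hides absolute constants only.

## II. Transduction on a Fixed Graph

In this section, the sample, all its labels, and the graph are fixed. Only $S$ is random.

Write the first three terms of (1) as $\langle f,Af\rangle$. The operator $A$ does not depend on $S$. Since $\mathbf W$ has zero diagonal, $d_{ii}\le\upsilon/2$, and therefore

$$A\succeq\alpha I+\tfrac\gamma2C\succeq\kappa^{-1}(\lambda I+C).\tag{2}$$

Consequently, the vectors $\phi_i=A^{-1/2}K_i$ satisfy

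$$\sum_{i=1}^n\phi_i^{\otimes2}\preceq\kappa I,\qquad\sum_{i=1}^n\|\phi_i\|^2\le\kappa\hat N.\tag{3}$$

For a set $T$ of indices, let

$$R_T=\Big(I+\sum_{i\in T}\phi_i^{\otimes2}\Big)^{-1},\qquad w_T=R_T\sum_{i\in T}y_i\phi_i .$$

Then $\hat f=A^{-1/2}w_S$.

*Lemma 1:* We have $\|w_T\|^2\le|T|$. For every $T\subseteq S$ and $\xi\in\mathcal H$,

$$|\langle w_S,\xi\rangle|\le\sqrt{|T|}\,\|\xi\|+\Big(l\sum_{i\in S\setminus T}\langle R_T\xi,\phi_i\rangle^2\Big)^{1/2}.\tag{4}$$

*Proof:* The vector $w_T$ minimizes $\|w\|^2+\sum_{i\in T}(y_i-\langle w,\phi_i\rangle)^2$, whose value at $0$ is $|T|$. This proves the first claim. It also shows that the residuals $r_i=y_i-\langle w_S,\phi_i\rangle$ satisfy $\sum_{i\in S}r_i^2\le l$. The normal equations give $w_S=w_T+R_T\sum_{i\in S\setminus T}r_i\phi_i$, and (4) follows from the Cauchy–Schwarz inequality. ∎

### A. Second Moments

*Lemma 2:* For every fixed $\xi\in\mathcal H$ and every fixed trace-class operator $Z\succeq0$,

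$$\mathbb E_S\langle w_S,\xi\rangle^2\le l\rho\|\xi\|^2,\tag{5}$$

$$\mathbb E_S\|w_S\|^2\le\rho(l+\hat N),\tag{6}$$

$$\mathbb E_S\langle w_S,Zw_S\rangle\le8\rho\operatorname{tr}Z+34\,l\rho\|Z\|.\tag{7}$$

*Proof:* For (5), take $T=\emptyset$ in (4) and use (3). For (6), note that two given indices both lie in $S$ with probability at most $p^2$. Hence

$$\mathbb E_S\|w_S\|^2\le\mathbb E_S\Big\|\sum_{i\in S}y_i\phi_i\Big\|^2\le p\sum_{i=1}^n\|\phi_i\|^2+p^2\Big\|\sum_{i=1}^ny_i\phi_i\Big\|^2\le\rho\hat N+\rho l .$$

If $\rho>1$, then (7) follows from $\|w_S\|^2\le l$. Suppose that $\rho\le1$, and reveal the elements of $S$ one at a time in random order. Given the current set $T$, the next index is uniform among at least $n/2$ indices. If it is $i$, the Sherman–Morrison formula gives the increment

$$w_{T\cup\{i\}}-w_T=\frac{y_i-\langle w_T,\phi_i\rangle}{1+h_i}R_T\phi_i,\qquad h_i=\langle\phi_i,R_T\phi_i\rangle .$$

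By (3), $\sum_i\langle w_T,\phi_i\rangle^2\le\kappa l\le n$. The vector of scalar coefficients in the last display thus has norm at most $2\sqrt n$. Using (3) again, the conditional mean of the increment has norm at most $4\sqrt{\kappa/n}$. The sum of the $l$ conditional means therefore has norm at most $4\sqrt{l\rho}$.

Next, $\sum_i\|Z^{1/2}R_T\phi_i\|^2\le\kappa\operatorname{tr}Z$ and $\|R_T\phi_i\|^2\le h_i\le(1+h_i)^2/4$. So $Z^{1/2}$ times the increment has conditional second moment at most

$$\frac4n\sum_i\big(1+\langle w_T,\phi_i\rangle^2\big)\frac{\|Z^{1/2}R_T\phi_i\|^2}{(1+h_i)^2}\le\frac{4\kappa\operatorname{tr}Z+\kappa l\|Z\|}n .$$

By orthogonality of martingale differences, the martingale part of $Z^{1/2}w_S$ has second moment at most $4\rho\operatorname{tr}Z+l\rho\|Z\|$. Combining the two parts by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ proves (7). ∎

### B. Tails

The first part of the next lemma uses a union bound over short sequences of labeled examples, in the spirit of sample compression [7].

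*Lemma 3:* Fix $\xi\in\mathcal H$ and $u\ge1$. With probability at least $1-5e^{-u}$,

$$|\langle w_S,\xi\rangle|\le\sqrt u\,\big(1+\sqrt{e\,l\rho}\big)\|\xi\|.\tag{8}$$

With probability at least $1-(n+1)e^{-u}$,

$$\|w_S\|\le\sqrt{\rho(l+\hat N)}+\sqrt{2\kappa u}.\tag{9}$$

*Proof:* Let $\|\xi\|=1$ and $q_i(T)=\langle R_T\xi,\phi_i\rangle^2/(e\rho)$. By (3), $\sum_iq_i(T)\le1/(ep)$. Call an index $i\notin T$ *heavy* for $T$ if $q_i(T)>1$, and *light* otherwise. A *chain* is a sequence of indices, possibly empty, each of which is heavy for the set of its predecessors. There are at most $(ep)^{-j}$ chains of length $j$.

Every set $U$ satisfies $\Pr(U\subseteq S)\le p^{|U|}$. Hence $S$ contains a chain of length $\lceil u\rceil$ with probability at most $e^{-u}$. For a chain with index set $T$, let $X_T$ be the sum of $q_i(T)$ over the light indices in $S$. Expanding the product over light indices gives

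$$\mathbb E_S\big[1_{T\subseteq S}\,e^{X_T}\big]\le p^{|T|}\prod_{i\text{ light}}\big(1+p(e^{q_i(T)}-1)\big)\le p^{|T|}e^{(e-1)/e}\le2p^{|T|}.$$

Thus some chain contained in $S$ has $X_T>u$ with probability at most $2e^{-u}\sum_{j\ge0}e^{-j}\le4e^{-u}$.

Outside these two events, let $T$ be the index set of a longest chain in $S$. Then $|T|\le u$, every index of $S\setminus T$ is light, and $X_T\le u$. Now (4) gives (8).

For (9), the function $F(b)=\|\sum_ib_iy_i\phi_i\|$ is convex and $\sqrt\kappa$-Lipschitz on $[0,1]^n$. For independent coordinates, such a function satisfies $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2\kappa)}$ [8, Th. 6.10]. Take the $b_i$ to be Bernoulli$(p)$. The computation for (6) gives $\mathbb EF^2\le\rho(l+\hat N)$. The event $\sum_ib_i=l$ has probability at least $1/(n+1)$, because $l$ is the mode. Given this event, $b$ has the law of the indicator vector $1_S$. Since $\|w_S\|\le F(1_S)$, the claim follows. ∎

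## III. Induction in RKHS

We now let the sample vary. By (2), it suffices to control quantities that do not involve the graph.

### A. Concentration Analysis

Let

$$\mu=\mathbb E[yK_x],\qquad\zeta=\sum_i(y_iK_i-\mu),\qquad Q=\langle\zeta,(C+\lambda I)^{-1}\zeta\rangle,\qquad\Gamma=(\bar C+\lambda I)^{-1/2}.$$

To avoid a logarithmic loss, we bound $\mathbb EQ$ by a leave-one-out argument of the kind used for ridge regression in [9].

*Lemma 4:* We have $\mathbb E\hat N\le2N$, $\Pr(\hat N>3N+u)\le e^{-u}$, and $\mathbb EQ\lesssim N+1$.

*Proof:* Let $c_j$ and $\bar c_j$ be the diagonal entries of $C$ and $\bar C$ in an eigenbasis of $\bar C$. Concavity of $t/(t+\lambda)$ gives

$$\hat N\le\sum_j\frac{c_j}{c_j+\lambda}\le\sum_j\frac{\bar c_j+c_j}{\bar c_j+\lambda}=N+\sum_i\|\Gamma K_i\|^2 .$$

The last sum has mean $N$ and independent terms in $[0,1]$, so its exponential has mean at most $e^{(e-1)N}$. This proves both claims about $\hat N$.

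Put $R=(C+\lambda I)^{-1}$, $g=R\zeta$, and $H_{ij}=\langle K_i,RK_j\rangle$. Then $0\preceq H\preceq I$, $\operatorname{tr}H=\hat N$, and $\sum_ig(x_i)^2\le Q$. Also $H_{ii}\le1/2$, because $\lambda\ge1$. The function

$$g_i=(C-K_i^{\otimes2}+\lambda I)^{-1}(\zeta-y_iK_i)$$

is independent of $(x_i,y_i)$. It satisfies $g-g_i=r_iRK_i$, where

$$r_i=y_i-g_i(x_i)=\frac{y_i-g(x_i)}{1-H_{ii}} .$$

In particular, $|r_i|\le2+2|g(x_i)|$ and $r_ig(x_i)\le1/2$. By independence and the identity $n\mu=\sum_jy_jK_j-\zeta$,

$$\mathbb EQ=\sum_i\mathbb E\langle y_iK_i-\mu,\,g-g_i\rangle=\mathbb E\Big[\sum_ir_iy_iH_{ii}-\frac1n\sum_{i,j}r_iH_{ij}y_j+\frac1n\sum_ir_ig(x_i)\Big].$$

The three terms are at most $2\hat N+2(\hat NQ)^{1/2}$, $2+2\sqrt{Q/n}$, and $1/2$, respectively. Hence

$$\mathbb EQ\le4N+\tfrac52+\big(2\sqrt{2N}+2\big)\sqrt{\mathbb EQ}.$$

Since $Q$ is bounded, this implies $\mathbb EQ\lesssim N+1$. ∎

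For the quadratic part of the gap, set $s=1/(2\sqrt\lambda)$ and

$$Y_\pm=\pm s(C-\bar C)-s^2\bar C,\qquad Z=(Y_+-I)_++(Y_--I)_+,$$

where $(\cdot)_+$ denotes the positive part. Let $\eta$ be the maximum of $1$ and the eigenvalues of $Y_+$ and $Y_-$. The next proof adapts the trace argument of Hsu, Kakade, and Zhang [10], adding a truncation at $-1$.

*Lemma 5:* We have $\mathbb E\operatorname{tr}Z\le10N$, $\|Z\|\le2\eta$, and $\mathbb Ee^\eta\le10N+3$. Moreover, with $\tilde Z=\alpha A^{-1/2}ZA^{-1/2}$,

$$n|\Delta_2|\le\frac{4\kappa}{\sqrt\lambda}\min\Big\{\|w_S\|^2+\langle w_S,\tilde Zw_S\rangle,\ \eta\|w_S\|^2\Big\}.\tag{10}$$

*Proof:* Let $Y$ be either $Y_+$ or $Y_-$, and first suppose that $\dim\mathcal H<\infty$. Independent bounded symmetric matrices $X_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i-\sum_i\ln\mathbb Ee^{X_i}\Big)\le\operatorname{tr}I .$$

This is Tropp's consequence of Lieb's theorem; see [10, Lemma 1]. For $X_i=\pm sK_i^{\otimes2}$, we have

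$$\ln\mathbb Ee^{X_i}\preceq(e^{\pm s}-1)\bar C/n\preceq(\pm s+s^2)\bar C/n .$$

Therefore $\mathbb E\operatorname{tr}(e^Y-I)\le0$.

The function $\psi(t)=e^t-1-\max(t,-1)$ is nonnegative, and $\psi(t)\ge e^t/4$ for $t\ge1$. Since $Y\mapsto\operatorname{tr}\max(Y,-1)$ is convex and $\mathbb EY=-s^2\bar C$,

$$\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}\max(Y,-1)\le\operatorname{tr}\min(s^2\bar C,1)\le\tfrac54N .$$

So the eigenvalues $t_j$ of $Y$ satisfy $\mathbb E\sum_{t_j>1}e^{t_j}\le5N$. In infinite dimension, compress $Y$ to the spans of the leading eigenvectors of $\bar C$. The compressions converge in operator norm, and Fatou's lemma gives the same inequality. The first three claims follow.

Let $q=n|\Delta_2|=|\langle\hat f,(C-\bar C)\hat f\rangle|$. By the definition of $Y_\pm$,

$$sq\le s^2\big(\langle\hat f,C\hat f\rangle+q\big)+\max_\pm\langle\hat f,Y_\pm\hat f\rangle .$$

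As $s\le1/2$, this gives

$$q\le\lambda^{-1/2}\Big(\langle\hat f,C\hat f\rangle+4\lambda\max_\pm\langle\hat f,Y_\pm\hat f\rangle\Big).$$

Finally, $Y_\pm\preceq I+Z$ and $Y_\pm\preceq\eta I$, while (2) gives $\langle\hat f,(C+\lambda I)\hat f\rangle\le\kappa\|w_S\|^2$. This proves (10). ∎

### B. Generalization Risk

*Theorem 6 (Generalization Bound):* For every distribution, kernel, and graph rule as in Section I-A,

$$\mathbb E|\Delta_1|\lesssim\rho\sqrt{\frac{N+1}n},\qquad\mathbb E|\Delta_2|\lesssim\frac{\rho^2}{\sqrt\lambda}\Big(\frac Nl+\ln(N+2)\Big).\tag{11}$$

Consequently,

$$\mathbb E|\Delta|\lesssim\Big(1+\frac1\alpha\Big)\rho\sqrt{\frac{N+1}n}+\frac{\rho^2}{\sqrt\lambda}\ln(N+2).\tag{12}$$

For $0<\delta<1$ and $\Lambda=\ln(17n/\delta)$, with probability at least $1-\delta$,

$$|\Delta|\lesssim\Lambda^2\Bigg[\Big(1+\frac1\alpha\Big)\rho\sqrt{\frac{N+1}n}+\frac{\rho^2}{\sqrt\lambda}+\frac{\sqrt{\kappa(N+1)}+\kappa^2}n\Bigg].\tag{13}$$

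*Proof:* We have $n\Delta_1=-\langle w_S,\xi\rangle$ with $\xi=A^{-1/2}\zeta$. This vector is independent of $S$, and $\|\xi\|^2\le\kappa Q$ by (2). By (5) and Lemma 4,

$$\mathbb E\Delta_1^2\le l\rho\kappa\,\mathbb EQ/n^2\lesssim\rho^2(N+1)/n .$$

The operator $\tilde Z$ is also independent of $S$. Since $A\succeq\alpha I$, its trace and norm are at most those of $Z$. Substituting (6) and (7) into (10) gives

$$\mathbb E|\Delta_2|\lesssim\frac{\kappa\rho}{n\sqrt\lambda}\,\mathbb E\big[l+\hat N+\operatorname{tr}Z+l\eta\big].$$

By Jensen's inequality, $\mathbb E\eta\le\ln(10N+3)$, so Lemmas 4 and 5 yield (11). Because $N\le n/\lambda$,

$$\frac{\rho^2N}{l\sqrt\lambda}=\frac{\kappa\rho N}{n\sqrt\lambda}\le\frac\rho\alpha\sqrt{\frac Nn},\tag{14}$$

and (12) follows.

For (13), we use Bernstein's inequality in Hilbert space [11, Th. 3.4]. It states that a sum of independent centered vectors, with norms at most $b$ and total second moment at most $V$, has norm exceeding $t$ with probability at most $2\exp(-t^2/(2V+2bt/3))$. We apply it to $\Gamma\zeta$ with $b=2$ and $V=N$. Together with Lemmas 3–5, it shows that, outside an event of probability at most $17ne^{-\Lambda}=\delta$, inequalities (8) and (9) hold with $u=\Lambda$, and

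$$\hat N\le3N+\Lambda,\qquad\eta\le\Lambda,\qquad\|\Gamma\zeta\|\lesssim\sqrt{N\Lambda}+\Lambda .$$

From $Y_-\preceq\Lambda I$ we obtain $\bar C\preceq2C+4\sqrt\lambda\,\Lambda I$, and hence $\bar C+\lambda I\preceq5\Lambda(C+\lambda I)$. Thus $Q\le5\Lambda\|\Gamma\zeta\|^2\lesssim\Lambda^3(N+1)$. Now (8)–(10) give

$$|\Delta_1|\lesssim\frac{\Lambda^2}n\big(1+\sqrt{l\rho}\big)\sqrt{\kappa(N+1)},\qquad|\Delta_2|\lesssim\frac{\kappa\Lambda}{n\sqrt\lambda}\big(\rho l+\rho N+\kappa\Lambda\big).$$

Using $\kappa l=\rho n$ and (14), we obtain (13). ∎

*Corollary 7:* Fix $\alpha$ and $\gamma$. Uniformly over distributions, kernels, graph rules, and $\beta$,

$$\mathbb E|\Delta|=O\Big(\frac ln+\frac{l^2}{n^2}\ln n\Big).$$

For a fixed Gaussian kernel on a fixed bounded set $\mathcal X\subset\mathbb R^d$,

$$\mathbb E|\Delta|=O\Big(\frac{l(\ln n)^{d/2}}{n^{3/2}}+\frac{l^2}{n^2}\ln\ln n\Big),$$

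and, with probability at least $1-\delta$,

$$|\Delta|=O\Big(\Lambda^2(\ln n)^{d/2}\Big(\frac1n+\frac{l^2}{n^2}\Big)\Big).$$

*Proof:* The first bound follows from $N\le n$. For the others, rescale so that $\sigma=1$, and let $\|x\|\le r$ on $\mathcal X$. Expand

$$K(x,x')=e^{-(\|x\|^2+\|x'\|^2)/2}\sum_{j\ge0}\frac{\langle x,x'\rangle^j}{j!}.$$

The terms with $j<q$ correspond to a feature subspace of dimension at most $q^d$. The squared distance of $K_x$ from this subspace is at most $r^{2q}/q!$. The operator $\bar C(\bar C+\lambda I)^{-1}$ is bounded above by both $I$ and $\bar C$, so $N\le q^d+nr^{2q}/q!$. Taking $q=\lceil\ln n\rceil$ gives $N=O((\ln n)^d)$. Now apply Theorem 6, using $2p/\sqrt n\le1/n+p^2$ for the last claim. ∎

*Remark 1:* If Lemma 2 is replaced by the deterministic bound $\|w_S\|^2\le l$, the same proof gives the order $\sqrt{l(N+1)}/n+(l/n)\ln(N+2)$. This is the localization row of Table I. Theorem 6 multiplies its two terms by $\sqrt{l/n}$ and $l/n$, respectively.

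*Remark 2:* A small gap does not imply a small risk. By (2), (6), and Lemma 4,

$$\mathbb EP_n\hat f^2\le\rho^2(1+2N/l),\tag{15}$$

so for fixed parameters the soft labels shrink as $l/n\to0$. The rescaled function $\hat f/\rho$ defines the same classifier, and (11) bounds its expected gap by an absolute constant times

$$\sqrt{(N+1)/n}+\lambda^{-1/2}\big(N/l+\ln(N+2)\big).$$

## IV. Tightness of the Bound

In this section, $K$ is the Gaussian kernel, and we rescale so that $\sigma=1$. Two examples are joined, with weight $K(x_i,x_j)$, if either is among the $k$ nearest neighbors of the other. Ties may be broken by any rule allowed in Section I-A. We fix $\alpha,\beta,\gamma>0$ and $k\ge1$, and constants may now depend on them.

Let $\mathcal G_M$ be the supremum of $\mathbb E|\Delta|$ over distributions, in any Euclidean dimension, whose input takes at most $M$ values. All these distributions have $N\le M$.

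*Theorem 8 (Exact Order):* There is an $n_0$ such that, for all $n\ge n_0$, $1\le l\le n/2$, and $3\le M\le n$,

$$\mathcal G_M\asymp\frac ln\sqrt{\frac Mn}+\frac{l^2}{n^2}\ln M .$$

The same holds for the supremum over all distributions with $N\le M$. For $M=3$, the lower bound is attained on any given line segment, with constants and $n_0$ that also depend on its length.

The upper bounds follow from (12). The lower bounds use two nearby, frequent inputs with opposite labels. These force $\hat f$ to have a steep slope, which produces comparatively large values at rarely sampled inputs.

### A. Response to Two Nearby Inputs

For an atom $x$ of the input distribution, let $n_x$ and $l_x$ count the examples and the labeled examples at $x$. Put

$$\nu_x=nP(x)-n_x,\qquad t_x=l_x+\gamma\sum_{i:x_i=x}(1-d_{ii}/\upsilon).$$

Then $t_x\ge l_x+\gamma n_x/2$ and $|t_x-l_x-\gamma n_x|\le\gamma$. Define

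$$A_S=\alpha I+\sum_xt_xK_x^{\otimes2}+\beta\sum_{i<j}\omega_{ij}(K_i-K_j)^{\otimes2},\qquad G(x,x')=\langle K_x,A_S^{-1}K_{x'}\rangle .$$

The solution of (1) is $\hat f=\sum_{i\in S}y_iG(\cdot,x_i)$. Since $A_S\succeq\alpha I+t_xK_x^{\otimes2}$,

$$G(x,x)\le\frac1{\alpha+t_x},\qquad|G(x,x')|\lesssim\frac1{\sqrt{(1+n_x)(1+n_{x'})}}.\tag{16}$$

If $n_x>k$, the examples at $x$ select only each other as neighbors.

Identify the first coordinate axis with $\mathbb R$. For a large real number $m$, let $\epsilon=m^{-1/2}$, and choose $a_+=-a_->0$ so that $K(a_+,a_-)=1-2\epsilon^2$. The *pair* consists of the atoms $a_\pm$, each of mass $m/n$, with labels $\pm1$. There are orthonormal $e_0,e_1\in\mathcal H$ with

$$K_{a_\pm}=\sqrt{1-\epsilon^2}\,e_0\pm\epsilon e_1 .$$

As $m\to\infty$, we have $e_0(x)\to e^{-x^2/2}$ and $e_1(x)\to xe^{-x^2/2}$ on the axis. Let $\Pi$ be the projection onto $e_0^\perp$, and let $\tau=\gamma+p$.

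*Lemma 9:* Suppose that $A_S=\alpha I+\sum_\pm t_{a_\pm}K_{a_\pm}^{\otimes2}+V$ with $V\succeq0$. On $e_0^\perp$, define

$$B=\alpha I+2\tau e_1^{\otimes2}+\Pi V\Pi,\qquad g_*=B^{-1}e_1 .$$

Along any sequence with $m\to\infty$, $t_{a_\pm}/m-\tau\to0$, and $\epsilon\|V\|\to0$, we have, uniformly in $x$,

$$\pm\sqrt m\,G(x,a_\pm)=g_*(x)+o(1).$$

*Proof:* Let $U=\epsilon e_0^{\otimes2}+\Pi$. Up to errors tending to zero in norm,

$$UA_SU=2\tau e_0^{\otimes2}\oplus B,\qquad\epsilon^{-1}UK_{a_\pm}=e_0\pm e_1,\qquad UK_x=\Pi K_x .$$

The operator $2\tau e_0^{\otimes2}\oplus B$ is at least $\min(2\gamma,\alpha)I$, so the inverses also differ by $o(1)$. Substitute these relations into $A_S^{-1}=U(UA_SU)^{-1}U$. ∎

We also need a consequence of the Sherman–Morrison formula. If $\|u\|,\|v\|\le1$ and $t\ge0$, then

$$\big\langle v,(\alpha I+2\tau u^{\otimes2}+tv^{\otimes2})^{-1}u\big\rangle=\frac{\langle u,v\rangle}{(\alpha+2\tau\|u\|^2)(1+t\chi)},\tag{17}$$

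where $\chi=\langle v,(\alpha I+2\tau u^{\otimes2})^{-1}v\rangle$ lies between $\|v\|^2/(\alpha+2\tau)$ and $1/\alpha$.

### B. Proof of the Lower Bound

*Step 1: $\mathcal G_M\gtrsim p\sqrt{M/n}$.* Fix $r\in(0,1]$. A *block* consists of a pair and a rare atom $b=r$ of mass $1/n$. Take $J$ translated blocks, where $J(2m+1)=n$.

For fixed $n$, send the distances between the blocks to infinity. Setting the cross-block kernel values and the cross-block weights in $\mathbf L$ to zero, while keeping the numbers $t_x$, then changes $\Delta$ by an amount that tends to zero uniformly over samples. Indeed, the values of $\hat f$ at the atoms are continuous functions of these finitely many bounded coefficients. We may therefore compute with $G=0$ between different blocks.

Give all rare atoms the same label $\varsigma\in\{-1,1\}$, and call the resulting gap $\Delta^\varsigma$. Write $\hat f=g+\varsigma h$, where $g$ collects the terms $y_iG(\cdot,x_i)$ of the labeled examples in pairs, and $h$ collects the terms $G(\cdot,x_i)$ of the labeled rare examples. Since $n\Delta=\sum_x\nu_x(\hat f(x)-y_x)^2$,

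$$\frac n4(\Delta^--\Delta^+)=\sum_{b\text{ rare}}\nu_b\,g(b)(1-h(b))+\sum_{a\text{ in a pair}}\nu_a\,h(a)(y_a-g(a)).\tag{18}$$

Expand $g$ in the first sum and $h$ in the second over $i\in S$. For each term, condition on $S$ and $x_i$. Only the block of $x_i$ contributes. In that block, the counts are binomial apart from the contribution of $x_i$. Hence $n_b$, $n_a/m$, $m/(1+n_a)$, and $\nu_a/\sqrt m$ have bounded moments of every fixed order, and $t_a/m-\tau\to0$ in probability as $m\to\infty$. These statements are uniform in $n$ and $l$.

Consider the second sum. By (16),

$$|g(a)|\lesssim\sum_\pm\sqrt{\frac{n_{a_\pm}}{1+n_a}},\qquad|\nu_aG(a,b)|\lesssim\frac{|\nu_a|}{\sqrt{1+n_a}}.$$

Each labeled rare example therefore contributes $O(1)$ in conditional expectation. The expectation of the second sum is $O(lJ/n)=O(l/m)$.

In the first sum, $x_i$ belongs to a pair. With probability tending to one, both atoms of this pair have more than $k$ copies. Lemma 9 then applies within the block, with

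$$V=t_bK_b^{\otimes2}+\beta\omega(K_b-K_{a_+})^{\otimes2},$$

where $\omega\in[0,kn_b]$ is the total weight of the edges between $b$ and $a_+$. Since $\Pi K_{a_+}\to0$, formula (17) with $u=e_1$ and $v=\Pi K_b$ gives

$$\sqrt m\,y_iG(b,x_i)=\frac F{1+t\chi}+o_P(1),\qquad F=\frac{e_1(r)}{\alpha+2\tau},\qquad t=t_b+\beta\omega .$$

Here $F$ and $\chi$ are deterministic, positive, and of order one. By (16), $h(b)=l_bG(b,b)\in[0,1]$. The moment bounds and (16) give uniform integrability, so the $o_P(1)$ term multiplied by $\nu_b(1-h(b))$ has expectation $o(1)$.

Now $\nu_b=1-n_b$. If $n_b=0$, then $t=h(b)=0$. Otherwise $t\ge\gamma/2$. Conditionally, $n_b$ is binomial with parameters $n-1$ and $1/n$, so $\mathbb E(n_b-1)_+\le\Pr(n_b=0)$ and $\Pr(n_b=0)\ge1/e$. Therefore

$$\mathbb E\,\frac{\nu_b(1-h(b))}{1+t\chi}\ge\Pr(n_b=0)-\frac{\mathbb E(n_b-1)_+}{1+\gamma\chi/2}\gtrsim1 .$$

The first sum in (18) thus has expectation $\gtrsim l/\sqrt m$, and it dominates the second once $m\ge m_0$, for a constant $m_0$. For one choice of $\varsigma$, we obtain $\mathbb E|\Delta^\varsigma|\gtrsim p/\sqrt m$. Taking $J=\lfloor\min\{M/3,\,n/(2m_0+1)\}\rfloor\gtrsim M$ completes this step.

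*Step 2: $\mathcal G_M\gtrsim p^2$.* Use a single block, so that $m=(n-1)/2$. With probability at least $1/e-o(1)$,

$$n_b=0,\qquad|\nu_{a_\pm}|\le n^{3/4},\qquad|t_{a_\pm}/m-\tau|\le n^{-1/4}.$$

On this event, Lemma 9 with $V=0$ gives $\hat f(b)\gtrsim l/\sqrt n$, and (16) gives $|\hat f(a_\pm)|\lesssim p$. Hence, for large $n$,

$$n\Delta_2=\hat f(b)^2+\sum_\pm\nu_{a_\pm}\hat f(a_\pm)^2\gtrsim np^2 .$$

By (11) and Step 1,

$$p^2\lesssim\mathbb E|\Delta_2|\le\mathbb E|\Delta|+2\mathbb E|\Delta_1|\lesssim\mathcal G_3+p/\sqrt n\lesssim\mathcal G_3\le\mathcal G_M .$$

For $M=3$, both steps use one block, which fits in any given segment when $r$ is small enough. This proves the last assertion of the theorem.

*Step 3: $\mathcal G_M\gtrsim p^2\ln M$.* By Step 2, we may assume that $M$ is large. All limits below are as $M\to\infty$, uniformly in $n\ge M$ and in $l$. Put

$$z=\tfrac14\ln M,\qquad q=\Pr(\mathrm{Poisson}(z)\le k),\qquad J=\lfloor1/(2q)\rfloor .$$

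Then $J\to\infty$ and $J\le M^{1/4}$.

In $\mathbb R^{J+1}$, place an atom $b=1$ of mass $1/n$ on the first axis. Let $c=3/2$ be a further point of that axis, carrying no mass. For $1\le j\le J$, obtain $b_j$ from $c$ by a unit step along axis $j+1$, and give it mass $z/n$. The labels at $b,b_1,\dots,b_J$ are fair coins. The remaining mass goes to a pair, so $2m=n-1-Jz$. There are $J+3\le M$ atoms.

Consider the disjoint events

$$E_j=\{n_b=k+1,\ n_{b_j}=k,\ n_{b_{j'}}>k\text{ for all }j'\ne j\}.$$

Since $z\le\ln n$, the first two conditions have probability

$$(1+o(1))\frac{e^{-1-z}z^k}{k!\,(k+1)!}\gtrsim q .$$

Given them, the third fails with probability at most $(1+o(1))Jq\le2/3$. Hence $\Pr(\bigcup_jE_j)\gtrsim1$. By the inequalities of Chebyshev and Markov, the following also hold with probability $1-o(1)$:

- $|t_{a_\pm}/m-\tau|\le n^{-1/4}$;
- at most $n^{1/3}$ examples lie outside the pair;
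- at least $l/2$ labeled examples lie in the pair.

Assume these conditions and $E_j$. The squared distances from $b_j$ to $b$, to $b_{j'}$, and to $a_\pm$ are $5/4$, $2$, and $13/4+o(1)$. So the only edges between distinct atoms are $k$ edges from $b_j$ to $b$, of total weight $\omega=ke^{-5/8}$. Lemma 9 applies with

$$V=t_bK_b^{\otimes2}+\sum_{j'=1}^Jt_{b_{j'}}K_{b_{j'}}^{\otimes2}+\beta\omega(K_b-K_{b_j})^{\otimes2},\qquad\|V\|\lesssim n^{1/3}.$$

We claim that $g_*(b_j)\gtrsim1$. Computing inner products shows that

$$K_{b_{j'}}=e^{-1/2}K_c+\sqrt{1-e^{-1}}\,\xi_{j'},\tag{19}$$

where the $\xi_{j'}$ are orthonormal and orthogonal to $K_x$ for every $x$ on the first axis. Since $\langle g_*,Bg_*\rangle\le1/\alpha$ and every $t_{b_{j'}}\ge\gamma/2$, both $\|g_*\|^2$ and $\sum_{j'}g_*(b_{j'})^2$ are bounded. By (19) and Bessel's inequality, $Jg_*(c)^2\lesssim1$. Thus $g_*(c)=o(1)$.

Taking the inner product of $Bg_*=e_1$ with $\xi_j$ and using (19) gives

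$$g_*(b_j)=\vartheta g_*(b)+o(1),\qquad\vartheta=\frac{\beta\omega}{\alpha/(1-e^{-1})+t_{b_j}+\beta\omega}.\tag{20}$$

Here $1\lesssim\vartheta<1$, because $t_{b_j}\le(1+\gamma)k$.

Let $g_0$, $u$, and $v$ be the projections of $g_*$, $e_1$, and $K_b$ onto $\{e_0,K_c,\xi_1,\dots,\xi_J\}^\perp$. The vectors $e_1-u$ and $K_b-v$ are combinations of $e_0$ and $K_c$. Their coefficients are bounded, since $\langle e_0,K_c\rangle\to e^{-9/8}<1$. Therefore

$$\langle g_*,e_1\rangle=\langle g_0,u\rangle+o(1),\qquad g_*(b)=\langle g_0,v\rangle+o(1).$$

Projecting $Bg_*=e_1$ onto the same subspace and using (20), we find

$$(\alpha I+2\tau u^{\otimes2}+tv^{\otimes2})g_0=u+o(1),\qquad0\le t=t_b+\beta\omega(1-\vartheta)\lesssim1 .$$

On the axis, $\langle\Pi K_x,\Pi K_{x'}\rangle\to e^{-(x^2+x'^2)/2}(e^{xx'}-1)$. It follows that

$$\langle u,v\rangle=e_1(b)-e_1(c)\frac{\langle\Pi K_b,\Pi K_c\rangle}{\|\Pi K_c\|^2}\longrightarrow e^{-1/2}\Big(1-\frac32\cdot\frac{e^{3/2}-1}{e^{9/4}-1}\Big)>0.2 .$$

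By (17), $g_*(b)\gtrsim1$, and (20) proves the claim.

Average $\hat f(b_j)$ over the coin labels. Only the labeled examples in the pair contribute, so by Lemma 9 the average is $\gtrsim l/\sqrt n$. Since $b_j$ has mass $z/n$, Jensen's inequality yields $\mathbb EP\hat f^2\gtrsim zp^2$. On the other hand, (11), (15), and Steps 1 and 2 give

$$\mathbb EP\hat f^2\le\mathbb E|\Delta|+2\mathbb E|\Delta_1|+\mathbb EP_n\hat f^2\lesssim\mathcal G_M+p\sqrt{M/n}+p^2\lesssim\mathcal G_M .$$

This completes Step 3 and the proof of Theorem 8. ∎

Theorem 8 with $M=n$ shows that the distribution-free bound in Corollary 7 is exact up to constants. With $M=3$, it shows that the expected bound on a bounded domain containing a segment is exact up to logarithms.

*Remark 3:* The condition $\gamma>0$ cannot be dropped. For $\gamma=0$, (1) is Laplacian regularized least squares [12]. Take one atom with fair labels and $l=1$. Then $|\Delta|=2|\sum_iy_i|/((1+\alpha)n)$, whose mean has order $n^{-1/2}$. For any fixed $\gamma>0$, Theorem 6 gives $O(n^{-3/2})$ on the same distribution.

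*Remark 4:* A term of order $1/n$ is needed at high confidence. Fix $l$, and take two atoms $a$ and $b$, both with label $1$, where $P(b)=1/n$. With probability $\gtrsim1/n$, we have $n_b=2$ and $l_b=1$. Then (16) gives $\hat f(a)=o(1)$, $\hat f(b)=G(b,b)+o(1)$, and $G(b,b)\le1$. A fixed function $f$ with $f(a)=0$ and $f(b)=1$ shows that $G(b,b)\ge1/\langle f,A_Sf\rangle\gtrsim1$. Hence

$$n\Delta=(1-\hat f(a))^2-(1-\hat f(b))^2\gtrsim1 .$$

For fixed $l$, the last rate in Corollary 7 is therefore optimal up to logarithms among bounds that are polylogarithmic in $1/\delta$.

## V. Related Work

The closest earlier result is Theorem 5 of [1], which bounds the same gap for the same algorithm. The robustness framework [2] behind it has since been sharpened by Kawaguchi *et al.* [13] and Than *et al.* [14] through data-dependent and local quantities. These bounds still partition the sample space and retain a sampling term of order $n^{-1/2}$ or larger. Uniform convergence [3]–[5] avoids the partition and leads to the rates in Table I and Remark 1.

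Uniform stability [15] now has logarithm-free tail bounds [16]. However, the uniform stability constant of LPDGL does not tend to zero with $n$ for fixed parameters. Flipping the label of an isolated labeled example changes the prediction there by a constant.

Averaging over a random labeled subset of a fixed graph is standard in transductive analysis; see Johnson and Zhang [17], Cortes *et al.* [18], and Oberman [19]. Those results concern the error on the vertices of the graph. Theorem 6 addresses the complementary step from the vertices to unseen examples. Cabannes *et al.* [20] obtain excess-risk rates for a kernel estimator with a gradient-based Laplacian penalty under regularity assumptions. Both their estimator and the quantity they bound differ from ours.

## VI. Conclusion

For fixed regularization parameters, this paper has determined the worst-case expected generalization gap of LPDGL up to constant factors, jointly in the number of labels, the sample size, and the effective dimension. The upper bound uses only two facts about the regularizer: it dominates a multiple of $\lambda\|f\|^2+\sum_if(x_i)^2$, and it does not depend on which examples are labeled. The lower bound is realized by the Gaussian $k$-NN graph.

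We have not shown that the dependence on $\alpha$ and $\gamma$ is optimal, or that the high-probability bound (13) is tight in every regime. These two questions remain open.
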